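# A Local Uncertainty Principle and Sparse Representation in Spikes and Sines of Composite Length

Claude

*Autonomous unpublished manuscript*

## Abstract

For prime $N$, any $N$ spikes and sines are linearly independent, whereas for square $N$ a Dirac comb makes $2\sqrt N$ of them dependent. An additive uncertainty principle is proved here for every length $N$. In it, the sizes of the two supports are replaced by their largest densities on the cosets of two subgroups, whose orders are suitable powers of a prime dividing $N$. Tao's inequality for prime lengths is a special case.

For every prime power $N$, including powers of two, it follows that the support and spectrum of any nonzero signal cover more than a quarter of the support and spectrum of a single Dirac comb. We obtain an explicit condition on the locations of the atoms under which a representation is the unique sparsest one for almost all coefficients. For powers of a fixed prime, this condition allows $(1-o(1))N$ atoms.

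For $N=p^n$ we also decompose every signal with support and spectrum of size at most $N/(3n)^n$ into Dirac combs lying in sets at most $(3n)^{n-1}$ times larger. For fixed $n$ and large $p$, this gives uniqueness for all coefficients, for evenly spread representations with a constant fraction of $N$ atoms.

## 1 Introduction

A signal $S\in\mathbb C^N$, indexed by $\mathbb Z_N$, has exactly one expansion in the basis $\Phi$ of spikes. It also has exactly one expansion in the basis $\Psi$ of sines

$$\psi_\omega(t)=N^{-1/2}\zeta^{\omega t},\qquad \zeta=e^{2\pi i/N}.$$

In the joint dictionary of $2N$ atoms it has many, and the sparsest ones solve

$$(P_0)\qquad \text{Minimize }\ \|\gamma\|_0\quad\text{subject to}\quad S=[\Phi\ \Psi]\gamma .$$

Write $\hat f(\omega)=\sum_t f(t)\zeta^{-\omega t}$, and call the support of $\hat f$ the *spectrum* of $f$. The spikes in a set $T$ and the sines in a set $\Omega$ are linearly dependent exactly when some $f\ne0$ has support in $T$ and spectrum in $\Omega$. Two representations of one signal differ by such a dependence, so uniqueness in $(P_0)$ rests on uncertainty principles [2].

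Elad and Bruckstein [3] showed that a dependence between two orthonormal bases of coherence $M$ requires $|T||\Omega|\ge M^{-2}$. They deduced uniqueness for $\|\gamma\|_0<1/M$, and asked how much of the space of signals such conditions cover. For spikes and sines, $M=N^{-1/2}$ and their inequality is that of Donoho and Stark [1].

No larger lower bound on $|T||\Omega|$ is possible. For a divisor $L$ of $N$, let $H_L$ be the subgroup of order $L$. Its cosets are the residue classes modulo $N/L$. The *Dirac comb* equal to $\zeta^{\omega x}$ for $x\in t+H_L$, and to zero elsewhere, has spectrum $\omega+H_{N/L}$. Combs are very special signals, however. Are they the only obstacle between $\sqrt N$ atoms and a constant fraction of $N$?

For prime $N$, Chebotarëv's theorem gives Tao's inequality $|T|+|\Omega|\ge N+1$ for every dependent pair [4, 5]. For composite $N$, the bounds in terms of cardinalities [6, 7] remain limited by the combs. Loukaki [8] has an uncertainty principle for certain products of two primes, and the large sieve applies when one of the sets is an interval [9].

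The closest earlier result is due to Osgood, Siripuram and Wu [10] and to Alexeev, Cahill and Mixon [11]. For $N=p^n$ it gives independence if $T$ lies in a set $T'$ with $|T'|+|\Omega|\le N$ whose residue counts, modulo every power of $p$, differ by at most one. This is a rigid requirement: one full coset of $H_L$ in $T$ already forces $|\Omega|<N/L$.

Random sets behave much better. Candès and Romberg [12] reached about $N/\sqrt{\log N}$ atoms, and Tropp [13] reached a constant fraction of $N$. Tropp also noted that explicit conditions excluding the bad examples were not known.

Here we give such conditions. Define the *local density*

$$\rho_L(T)=\max_t\frac{|T\cap(t+H_L)|}{L}.$$

Let $p^n$ be the exact power of a prime $p$ dividing $N$. Take integers $a,b\ge1$ with $a+b\le n+1$, and put $g=n+2-a-b$. Our main result is that every dependent pair satisfies

$$\rho_{p^a}(T)+\rho_{p^b}(\Omega)\ \ge\ \tau:=\frac{g(p-1)+p^{1-a}+p^{1-b}}{g(p-1)+1}.\tag{1}$$

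Nothing is assumed about the arrangement of the points inside the cosets. For example, if $N$ is a power of $4$, and neither set occupies more than a third of any residue class modulo $\sqrt N$, then the atoms are independent. For every prime power $N$, it follows from (1) that a dependent pair covers more than a quarter of a Dirac comb in both domains.

Section 2 proves these statements. Section 3 deduces uniqueness in $(P_0)$ for evenly spread atoms and almost all coefficients. Section 4 decomposes the dependences themselves into combs when $N=p^n$ and $|T|,|\Omega|\le N/(3n)^n$, a range that exceeds $\sqrt N$ only if $p>9n^2$. Section 5 uses this to obtain uniqueness for all coefficients when $n$ is fixed and $p$ is large.

## 2 The Local Uncertainty Principle

We shall measure numbers by their divisibility by $p$. Reduction at $p$ is the classical route to Chebotarëv's theorem [4, 5, 10]. The new step is to track divisibility quantitatively across the stages of the fast Fourier transform.

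Write $N=p^nm$ with $p\nmid m$. The signals with support in $T$ and spectrum in $\Omega$ solve a linear system over $\mathbb K=\mathbb Q(\zeta)$. This space therefore has a basis of $\mathbb K$-valued signals, and it suffices to treat those.

Let $v$ be the valuation of $\mathbb K$ at a prime ideal above $p$, with $v(p)=1$. Thus

$$v(xy)=v(x)+v(y),\qquad v(x+y)\ge\min\{v(x),v(y)\},\qquad v(0)=\infty .$$

Roots of unity and integers prime to $p$ have valuation zero. We call $x$ *integral* if $v(x)\ge0$. If $z$ is a root of unity of order exactly $p^j$, with $j\ge1$, then

$$v(1-z)=1/\varphi(p^j),\qquad \varphi(p^j)=(p-1)p^{j-1}.\tag{2}$$

Indeed, these $\varphi(p^j)$ numbers differ by unit factors and their product is $p$.

For $L\mid N$ consider the partial Fourier sums, also known as the finite Zak transform,

$$Z_L(t,\omega)=\sum_{x\in t+H_L}f(x)\zeta^{-\omega x}=\frac LN\sum_{y\in H_{N/L}}\hat f(\omega+y)\zeta^{yt}.\tag{3}$$

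The second form follows from Fourier inversion. For $L\mid L'\mid N$, splitting a coset and summing a geometric series give, respectively,

$$Z_{L'}(t,\omega)=\sum_{0\le i<L'/L}Z_L(t+iN/L',\omega),\tag{4}$$

$$Z_L(t,\omega)=\frac L{L'}\sum_{0\le i<L'/L}\zeta^{iLt}Z_{L'}(t,\omega+iL).\tag{5}$$

Put $w(L)=\min_{t,\omega}v(Z_L(t,\omega))$. This is finite when $f\ne0$, since (5) recovers $f$ from any $Z_L$. By (4) and (5),

$$w(L)=w(L')\quad\text{whenever } p\nmid L'/L.\tag{6}$$

We next show that a thinly spread spectrum forces extra divisibility in sums like (4). Let $c,g\ge1$, let $q=p^{c+g-1}$ divide $N$, and let $\xi$ have order $q$. Suppose that $F:\mathbb Z_q\to\mathbb K$ is a combination of the functions $r\mapsto\xi^{ur}$, $u\in U$. Suppose also that $U$ has at most $k=\delta p^c$ elements in each coset of the subgroup of order $p^c$, where $1\le k\le p^c$ is an integer. We claim that for every $r$,

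$$v\Big(\sum_{0\le i<p^g}F(r+ip^{c-1})\Big)\ge\min_s v(F(s))+\Gamma(\delta,c),\tag{7}$$

where

$$\Gamma(\delta,c)=g-\delta\Big(g+\frac1{p-1}\Big)+\frac1{\varphi(p^c)} .$$

To prove this, enlarge $U$ until it has exactly $k$ elements in each coset. Let $X$ act as the shift $XF(r)=F(r+1)$. Then $F$ is annihilated by

$$Q(X)=\prod_{u\in U}(X-\xi^u)=Q_0(X)Q_1(X),$$

where $Q_0$ collects the $k$ roots of order at most $p^c$, and $Q_1$ the others. The sum in (7) is $\ell(X)F(r)$, with

$$\ell(X)=\frac{X^q-1}{X^{p^{c-1}}-1}.$$

The roots of $\ell$ are the $q$-th roots of unity of order at least $p^c$. Hence $P=\ell/Q_1$ is a monic polynomial. It has $\varphi(p^c)$ roots of order $p^c$. For each $j=c+1,\dots,c+g-1$ it has $(1-\delta)\varphi(p^j)$ roots of order $p^j$, because the elements of that order form a union of cosets of the subgroup of order $p^c$.

Choose $\lambda$ with $v(\lambda)=1/\varphi(p^c)$, and substitute $X=1+\lambda Y$. A root $z$ of order $p^j\ge p^c$ gives the factor $(1-z)+\lambda Y$. By (2), both of its coefficients have valuation at least $1/\varphi(p^j)$. Multiplying the factors, all coefficients of $P(1+\lambda Y)$ have valuation at least

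$$1+(1-\delta)(g-1).$$

The polynomial $\lambda^{-k}Q_0(1+\lambda Y)$ is monic of degree $k$ with integral coefficients. Dividing $P(1+\lambda Y)$ by it leaves a remainder of degree less than $k$ whose coefficients obey the same bound. Now return to the variable $X$. We get a polynomial $R\equiv P\pmod{Q_0}$ whose coefficients have valuation at least

$$1+(1-\delta)(g-1)-\frac{k-1}{\varphi(p^c)}=\Gamma(\delta,c).$$

Since $\ell\equiv Q_1R\pmod Q$, we have $\ell(X)F=Q_1(X)R(X)F$. The coefficients of $Q_1$ are integral, so (7) follows.

We apply (7) once in each domain. Let $f\ne0$ have support in $T$ and spectrum in $\Omega$. Take $a,b,g$ as in (1), and set

$$\alpha=\rho_{p^a}(T),\qquad\beta=\rho_{p^b}(\Omega),\qquad L=p^{a-1},\qquad L'=p^gL=p^{n+1-b}.$$

First fix $\omega$ and let $F(t)=Z_{mL}(t,\omega)$. Its period is $N/(mL)=p^{b+g-1}$. By the second form in (3), its frequencies $u$ satisfy $\omega+umL\in\Omega$, so (7) applies with $(\delta,c)=(\beta,b)$. By (4), the sum in (7) equals $Z_{mL'}(t,\omega)$. Using (6), we obtain

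$$w(L')\ge w(L)+\Gamma(\beta,b).\tag{8}$$

Next fix $t$ and let

$$F(\omega)=\zeta^{\omega t}Z_{L'}(t,\omega)=\sum_{u\in\mathbb Z_{L'}}f(t+uN/L')\,\zeta^{-\omega uN/L'} .$$

Its period is $L'=p^{a+g-1}$, and (7) applies with $(\delta,c)=(\alpha,a)$. By (5), the sum in (7) now equals $p^g\zeta^{\omega t}Z_L(t,\omega)$. Hence

$$g+w(L)\ge w(L')+\Gamma(\alpha,a).\tag{9}$$

Adding (8) and (9) gives $g\ge\Gamma(\alpha,a)+\Gamma(\beta,b)$, that is,

$$(\alpha+\beta)\Big(g+\frac1{p-1}\Big)\ge g+\frac1{\varphi(p^a)}+\frac1{\varphi(p^b)} .$$

Multiplication by $p-1$ yields (1).

**Theorem 1.** *Let $p^n$ be the exact power of the prime $p$ dividing $N$. Let $a,b\ge1$ with $a+b\le n+1$, and define $\tau$ by (1). Every nonzero $f\in\mathbb C^N$ satisfies*

$$\rho_{p^a}(\operatorname{supp}f)+\rho_{p^b}(\operatorname{supp}\hat f)\ \ge\ \tau\ >\ 1-\frac1{(n+2-a-b)(p-1)+1}.$$

For $N=p$ this is Tao's inequality. To judge its tightness in general, take intervals $T$ and $\Omega$ of lengths $AN/p^a$ and $BN/p^b$, with integers $A\le p^a$ and $B\le p^b$. Their local densities are $A/p^a$ and $B/p^b$. They are dependent as soon as these add up to more than $1$, because there are then more than $N$ atoms. The bound $\tau$ tends to this limit of $1$ as $g(p-1)$ grows.

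Now let $N=p^n$, and let $\sigma,\sigma'\ge0$ satisfy $\sigma+\sigma'=1-1/p$. Every nonempty set has $\rho_1=1$, so there is a largest divisor $L$ with $\rho_L(\operatorname{supp}f)>\sigma$. If $L=N$, then $\rho_{N/L}(\operatorname{supp}\hat f)=1>\sigma'$. Otherwise apply Theorem 1 with $p^a=pL$ and $p^b=N/L$. The first density is at most $\sigma$, so the second exceeds $\sigma'$. This proves an inverse theorem with no assumption on the sizes of the supports.

**Theorem 2.** *Let $N=p^n$, and let $\sigma,\sigma'\ge0$ with $\sigma+\sigma'=1-1/p$. For every $f\ne0$ there is a Dirac comb such that $\operatorname{supp}f$ contains more than a fraction $\sigma$ of its support, and $\operatorname{supp}\hat f$ contains more than a fraction $\sigma'$ of its spectrum. In particular, some comb has both fractions above $1/4$.*

Thus, for prime powers, a pair $(T,\Omega)$ that covers a whole comb is dependent. A pair that covers no comb by more than a quarter in both domains is independent.

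## 3 Uniqueness of Evenly Spread Representations

Fix $p,a,b$ as in Theorem 1. For a set $I$ of atoms, made of spikes $T$ and sines $\Omega$, put

$$\rho(I)=\rho_{p^a}(T)+\rho_{p^b}(\Omega).$$

This number is found by counting points in residue classes. By Theorem 1, $I$ is independent if $\rho(I)<\tau$. Also $\rho(I\cup I')\le\rho(I)+\rho(I')$. Two representations of one signal whose supports both have $\rho<\tau/2$ must therefore coincide.

To compare with arbitrary representations we use generic coefficients, as in [12]. Suppose that

$$\rho(I)+\max\{p^{-a},p^{-b}\}<\tau.\tag{10}$$

Then $I$ stays independent when any one atom is added, so its span contains no other atom. Suppose that $|I'|\le|I|$ and that the span of $I'$ contains the span of $I$. By dimension the two spans are equal. Hence $I'\subseteq I$, and then $I'=I$. Every other set of at most $|I|$ atoms therefore meets the span of $I$ in a proper subspace, and there are finitely many such sets. We have shown the following.

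**Theorem 3.** *Let $N,p,a,b,\tau$ be as in Theorem 1.*

1. *Every signal has at most one representation whose support $I$ satisfies $\rho(I)<\tau/2$.*
2. *If $I$ satisfies (10), then every $\gamma$ supported on $I$, outside a finite union of proper subspaces, is the unique solution of $(P_0)$ for the signal it represents.*

As an example, take $N=2^{20}$, where the coherence bound allows fewer than $1024$ atoms. With $a=b=10$ we get $\tau=684/1024$. Condition (10) then allows any $341$ spikes and any $341$ sines in each residue class modulo $1024$, for a total of $698{,}368$ atoms.

The condition also holds for most supports. Fix $p$ and $0<\varepsilon<1$, let $N=p^n\to\infty$, and take $a=b=\lfloor n/3\rfloor$, so that $\tau\to1$. Choose $I$ uniformly among the sets of a given size at most $(1-\varepsilon)N$. Hoeffding's inequality for sampling without replacement, applied to each coset, gives $\rho(I)\le1-\varepsilon/2$ except with probability at most $2N\exp(-\varepsilon^2p^a/8)$. So (10) holds with probability tending to one. No comparable statement is possible beyond $N$ atoms.

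## 4 Decomposing Sparse Signals into Dirac Combs

Theorem 2 finds one comb in a dependent pair. We now describe all the dependences. Assume that

$$N=p^n,\qquad |T|,|\Omega|\le N/(3n)^n,\tag{11}$$

and put $h=\lfloor p/(3n)\rfloor$. If $h=0$ both sets are empty, so assume $h\ge1$. Let $f$ have support in $T$ and spectrum in $\Omega$. As before, we may take $f$ to be $\mathbb K$-valued.

The cosets in $\mathbb Z_N$ form a tree, in which a coset of $H_{p^j}$ has $p$ children, the cosets of $H_{p^{j-1}}$ inside it. In the time domain, *mark* the points of $T$. Then, moving upward, mark each coset that has more than $h$ marked children. Let $T^*$ be the union of the marked cosets. Call a coset *free* if neither it nor any ancestor is marked. All but at most $h$ children of a free coset are free, and a coset that is not free lies in $T^*$.

A marked coset of size $p^j$ contains at least $(h+1)^j$ points of $T$, and $h+1>p/(3n)$. By (11), $\mathbb Z_N$ itself is therefore free. Summing over the maximal marked cosets gives

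$$|T^*|\le(3n)^{n-1}|T|.$$

Make the same definitions for $\Omega$ in the frequency domain.

Call $Z_L(t,\omega)$ *doubly free* if the time coset $t+H_L$ and the frequency coset $\omega+H_{N/L}$ are both free. We shall prove that all doubly free sums vanish. The argument of Section 2 does not suffice, since the minimum defining $w(L)$ may be attained on marked cosets. We need two facts that allow these cosets to be discarded.

Rescale the valuation to $\nu=(p-1)v$, and let $\eta=e^{2\pi i/p}$. Then $\nu(1-\eta)=1$ and $\nu(p)=p-1$. Let $\mathcal R$ be the ring of integral elements modulo $1-\eta$, which has characteristic $p$. Each function $\mathbb Z_p\to\mathcal R$ is a unique polynomial of degree less than $p$. For $1\le d<p$, the following are equivalent:

- the function has degree less than $d$;
- it is annihilated by $(X-1)^d$;
- its sum against $s^i$ vanishes for $0\le i\le p-1-d$.

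The last equivalence holds because $\sum_s s^i$ is $0$ for $0\le i\le p-2$ and $-1$ for $i=p-1$, with the convention $0^0=1$.

**Fact A.** *Let $h\le d\le p-h$ be an integer, and let $z:\mathbb Z_p\to\mathbb K$. Suppose that $\nu(z(x))\ge0$ with at most $h$ exceptions, and that its $p$-point Fourier transform satisfies $\nu(\hat z(u))\ge p-d$ with at most $h$ exceptions. Then $z$ is integral everywhere, and has degree less than $d$ over $\mathcal R$.*

To see this, let $D(X)$ be a product of $d$ factors $X-\eta^u$ that includes all the exceptional $u$. In

$$D(X)z(x)=\frac1p\sum_uD(\eta^u)\hat z(u)\eta^{ux}$$

the exceptional terms vanish. The right side thus has valuation at least $-(p-1)+d+(p-d)=1$. Also $D(X)=(X-1)^d$ over $\mathcal R$, so the claim follows if $z$ is integral.

If $z$ is not integral, divide it by an entry of least valuation. This only raises the valuations of $\hat z$, so the quotient has degree less than $d$ over $\mathcal R$. In the residue field it is a nonzero polynomial with at least $p-h\ge d$ zeros, which is impossible.

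For the second fact assume $n\ge2$, and let $\theta=e^{2\pi i/p^2}$. In $\mathcal R$ we have $\theta^p=1$, so $\theta^s$ is defined for $s\in\mathbb Z_p$.

**Fact B.** *Let $A,B\ge1$ with $A+B\le p$, and let $G:\mathbb Z_p^2\to\mathcal R$. Suppose that $G(x,y)$ has degree less than $A$ in $y$ for each $x$, and that $\theta^{-xy}G(x,y)$ has degree less than $B$ in $x$ for each $y$. Then $G(0,0)$ is not a unit.*

To see this, sum along hyperbolas, setting $J(s)=\sum_{xy=s}G(x,y)$. For $0\le i\le p-1-A$,

$$\sum_sJ(s)s^i=\sum_xx^i\sum_yG(x,y)y^i=0,$$

so $(X-1)^AJ=0$. In the same way $\theta^{-s}J(s)$ has degree less than $B$, so $(X-\theta)^BJ=0$. The binomial theorem now gives

$$(\theta-1)^{A+B-1}J=\big((X-1)-(X-\theta)\big)^{A+B-1}J=0 .$$

The factor on the left has valuation $(A+B-1)/p<1$, so it is nonzero in $\mathcal R$. Hence $J(0)$ is not a unit. Finally, $\sum_yG(0,y)$ and $\sum_xG(x,0)$ both vanish, so $J(0)=-G(0,0)$.

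We return to $f$. Let $m_j$ be the least value of $\nu(Z_{p^j}(t,\omega))$ over the doubly free sums. Free points lie outside $T$, respectively $\Omega$, so $m_0=m_n=\infty$.

Suppose that some $m_j$ is finite. Define $W_0=0$ and $W_{j+1}=W_j+(3j+1)h$, and choose $j$ to minimize $m_j-W_j$. Then $1\le j\le n-1$. Put $L=p^j$, choose a doubly free $Z_L(t,\omega)$ attaining $m_j$, and scale $f$ so that this sum equals $1$. The choice of $j$ gives

$$m_j=0,\qquad m_{j-1}\ge1-d,\qquad m_{j+1}\ge p-d',\tag{12}$$

where $d=(3j-2)h+1$ and $d'=p-(3j+1)h$. Since $3nh\le p$, we have

$$d,d'\ge h,\qquad d+d'+2h=p+1-h\le p.\tag{13}$$

For $0\le x,y<p$ put

$$t_x=t+\frac{xN}{pL},\qquad\omega_y=\omega+\frac{yL}p,\qquad V(x,y)=Z_L(t_x,\omega_y).$$

The rows of $V$ correspond to the children of the free time coset $t+H_{pL}$. Its columns correspond to the children of the free frequency coset $\omega+H_{pN/L}$. So at most $h$ rows and $h$ columns are not free. Row $0$ and column $0$ are free, and every entry in a free row and a free column is integral.

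By (3), $Z_L(t,\omega+L)=\zeta^{-Lt}Z_L(t,\omega)$. Together with (4) and (5), this gives

$$\sum_x\eta^{-ux}V(x,y)=\zeta^{uLt}Z_{pL}(t,\omega_y+uL),\tag{14}$$

$$\sum_y\eta^{uy}\,\zeta^{ytL/p}\theta^{xy}V(x,y)=p\,Z_{L/p}(t_x+uN/L,\omega).\tag{15}$$

Take a free column $y$. As $u$ runs over $\mathbb Z_p$, the frequency cosets on the right of (14) run over its children. All but at most $h$ of these sums are doubly free, and so have valuation at least $p-d'$ by (12). By Fact A, $x\mapsto V(x,y)$ is integral and has degree less than $d'$ over $\mathcal R$.

Take a free row $x$. In the same way, all but at most $h$ of the values in (15) have valuation at least $(p-1)+(1-d)=p-d$. By Fact A, $y\mapsto\zeta^{ytL/p}\theta^{xy}V(x,y)$ is integral and has degree less than $d$ over $\mathcal R$.

We remove the other rows and columns with error-locator polynomials, as in Welch–Berlekamp decoding [14]. Let $e(x)$ be the product of $x-x'$ over the rows $x'$ that are not free, and define $e'(y)$ likewise for the columns. Then

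$$G(x,y)=e(x)e'(y)\,\zeta^{ytL/p}\theta^{xy}V(x,y)$$

is integral, and vanishes on all rows and columns that are not free. By (13), it satisfies the hypotheses of Fact B with $A=d+h$ and $B=d'+h$. But $G(0,0)=e(0)e'(0)$ is a unit. This contradiction shows that all doubly free sums vanish.

It remains to expand $f$. The maximal marked frequency cosets are disjoint and cover $\Omega$, so $f$ is the sum of its projections onto the corresponding sets of sines. Consider one such coset $C$. It is not all of $\mathbb Z_N$, so we may write $C=\omega+H_{N/(pL)}$ for some $L\mid N/p$. Its parent $\omega+H_{N/L}$ is free.

The signals with spectrum in $C$ have an orthogonal basis of combs, one on each time coset $t+H_{pL}$. The coefficient of $f$ on such a comb is $Z_{pL}(t,\omega)/(pL)$.

Suppose that $t+H_{pL}$ is free. The vector $z(x)=Z_L(t+xN/(pL),\omega)$ then has at most $h$ nonzero entries, since the others are doubly free. As in (14), $\hat z(u)=\zeta^{uLt}Z_{pL}(t,\omega+uL)$, so $\hat z$ also has at most $h$ nonzero entries. Since $2h\le p$, Tao's inequality gives $z=0$, and the coefficient vanishes. Only combs whose time coset is not free can occur, and these lie in $T^*$. We have proved the following.

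**Theorem 4.** *Let $N=p^n$ and $|T|,|\Omega|\le N/(3n)^n$. There are sets $T^*\supseteq T$ and $\Omega^*\supseteq\Omega$ with*

$$|T^*|\le(3n)^{n-1}|T|,\qquad|\Omega^*|\le(3n)^{n-1}|\Omega|,$$

*such that every signal with support in $T$ and spectrum in $\Omega$ is a linear combination of Dirac combs, each with support in $T^*$ and spectrum in $\Omega^*$.*

For $N=p^2$, where the coherence bound is tight, the theorem covers all sets of size up to $N/36$ and enlarges them by a factor of at most $6$.

## 5 Improving the Uniqueness Result for Large Primes

We can now remove the exceptional coefficients of Theorem 3, at the price of a smaller density. Let $N=p^n$ and $\varepsilon_n=\frac13(3n)^{-n}$. Suppose that the spikes $T$ and sines $\Omega$ used by $\gamma$ satisfy $\rho_p(T),\rho_p(\Omega)\le\varepsilon_n$. Then $|T|,|\Omega|\le\varepsilon_nN$.

Suppose that $\gamma'\ne\gamma$ represents the same signal and $\|\gamma'\|_0\le\|\gamma\|_0$. The spike part of $\gamma'-\gamma$ is a nonzero signal $f$. The nonzero entries of $\gamma'-\gamma$ are indexed by its support $T_f$ and its spectrum $\Omega_f$. Each of these sets has size at most $\varepsilon_nN+\|\gamma'\|_0\le N/(3n)^n$, so Theorem 4 applies to them.

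Since $|\Omega_f^*|<N$, no comb in the decomposition of $f$ is a single spike. The support of each comb is therefore a union of cosets of $H_p$. Hence $T_f$ is covered by cosets of $H_p$ lying in $T_f^*$, and

$$|T\cap T_f|\le\varepsilon_n|T_f^*|\le\frac{|T_f|}{9n}.$$

Likewise no comb is a single sine, and $|\Omega\cap\Omega_f|\le|\Omega_f|/(9n)$.

So $\gamma'-\gamma$ has more nonzero entries off the support of $\gamma$ than on it. Each entry off the support adds an atom, while each entry on it removes at most one. This gives $\|\gamma'\|_0>\|\gamma\|_0$, a contradiction.

**Theorem 5.** *Let $N=p^n$ and $\varepsilon_n=\frac13(3n)^{-n}$. Suppose that $\gamma$ uses at most $\varepsilon_np$ spikes and at most $\varepsilon_np$ sines from each residue class modulo $N/p$. Then, whatever its coefficients, $\gamma$ is the unique solution of $(P_0)$ for the signal it represents.*

The statement has content when $p\ge3(3n)^n$. For $N=p^2$ and large $p$ it allows about $N/54$ atoms, where the coherence bound allows fewer than $\sqrt N$.

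## 6 Conclusions

The first question treated here was whether the additive uncertainty principle survives at composite lengths. It does, once cardinalities are replaced by local densities as in (1). For prime powers it follows that every dependent set of spikes and sines covers more than a quarter of a Dirac comb in both domains.

The second question was how far uniqueness extends beyond the coherence bound. For powers of a fixed prime, a count in residue classes certifies uniqueness with up to $(1-o(1))N$ atoms, for almost all coefficients. For $N=p^n$ with $n$ fixed and $p$ large, the dependences among a small constant fraction of the atoms decompose into combs in slightly larger sets. Evenly spread representations of linear size are then uniquely sparsest for all coefficients.

We have not obtained a useful form of Theorems 4 and 5 for $N=2^n$, nor a form of Theorem 2 for lengths with several large prime factors. The cyclic structure also matters. For spikes and the Walsh–Hadamard basis, let $f$ be the indicator of a subspace and let $H$ be a complementary subspace. The support of $f$ meets each coset of $H$ once, and its spectrum meets each coset of $H^\perp$ once. Low density on the cosets of one dual pair of subgroups therefore does not give independence there.

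Finally, all our results concern exact representations. They provide no algorithm and no bound on conditioning. Even spreading alone cannot give good conditioning, since intervals are evenly spread and contiguous Fourier submatrices can be exponentially ill-conditioned [15].

## References

[1] D. L. Donoho & P. B. Stark (1989) *Uncertainty principles and signal recovery*, SIAM J. Appl. Math. 49, 906–931.

[2] D. L. Donoho & X. Huo (2001) *Uncertainty principles and ideal atomic decomposition*, IEEE Trans. Inform. Theory 47, 2845–2862.

[3] M. Elad & A. M. Bruckstein (2002) *A generalized uncertainty principle and sparse representation in pairs of bases*, IEEE Trans. Inform. Theory 48, 2558–2567; preprint of June 2001.

[4] T. Tao (2005) *An uncertainty principle for cyclic groups of prime order*, Math. Res. Lett. 12, 121–127.

[5] P. E. Frenkel (2003) *Simple proof of Chebotarev's theorem on roots of unity*, arXiv:math/0312398.

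[6] R. Meshulam (2006) *An uncertainty inequality for finite abelian groups*, European J. Combin. 27, 63–67.

[7] S. Delvaux & M. Van Barel (2008) *Rank-deficient submatrices of Fourier matrices*, Linear Algebra Appl. 429, 1587–1605.

[8] M. Loukaki (2024) *Chebotarev's theorem for groups of order pq and an uncertainty principle*, arXiv:2412.08600.

[9] D. L. Donoho & B. F. Logan (1992) *Signal recovery and the large sieve*, SIAM J. Appl. Math. 52, 577–591.

[10] B. Osgood, A. Siripuram & W. Wu (2012) *Discrete sampling and interpolation: universal sampling sets for discrete bandlimited spaces*, IEEE Trans. Inform. Theory 58; arXiv:1204.0992.

[11] B. Alexeev, J. Cahill & D. G. Mixon (2012) *Full spark frames*, J. Fourier Anal. Appl. 18, 1167–1194.

[12] E. J. Candès & J. Romberg (2006) *Quantitative robust uncertainty principles and optimally sparse decompositions*, Found. Comput. Math. 6, 227–254.

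[13] J. A. Tropp (2008) *On the linear independence of spikes and sines*, J. Fourier Anal. Appl. 14, 838–858.

[14] L. R. Welch & E. R. Berlekamp (1986) *Error correction for algebraic block codes*, U.S. Patent 4,633,470.

[15] A. H. Barnett (2022) *How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?*, SIAM Rev. 64, 105–131.
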